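# Linear Regression from Identically Quantized Samples: Minimax Rates with Iterated Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression with a fixed number of predictors, an unknown sub-Gaussian design, and unknown independent sub-Gaussian noise. Each predictor is reduced to one of $k$ symbols and the response to one of $m$ symbols. The quantizers may be randomized and may depend on the sample size $n$. As in the protocol of Hill and Slawski, they are the same for all samples, and their randomness is hidden from the estimator. For fixed $m\ge2$ and $k\ge5$ ($k\ge4$ if $m=2$), we show that the minimax mean squared error over all such quantizers and all estimators has order $\log^{(m-1)}(n)/n$, where $\log^{(j)}$ is the $j$-fold iterated logarithm. With two bits per predictor and one per response, the known rate $\log^2(n)/n$ thus improves to $\log(n)/n$ and no further. The lower bound holds for every fixed $k$, so no fixed bit depth attains the least squares rate in this setting.

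## 1 Introduction

A device that records data at low precision often applies one fixed rule to every observation and keeps only the result. Dirksen, Maly and Rauhut [5] showed that two dithered bits per entry suffice for covariance estimation, up to logarithmic factors. Chen, Wang, Ng and Wang [4] carried this over to regression. Hill and Slawski [7] spend one bit each on a predictor, its square, and the response. For sub-Gaussian data in fixed dimension, the squared error of their estimator has order $\log^2(n)/n$, compared with $1/n$ for least squares.

The loss is the product $R^2L^2$ of the squared quantizer ranges. A Fisher information bound in [7], for one Gaussian predictor, indicates that this product is inherent in their protocol. Their concluding section proposes multi-bit quantizers, and undithered quantizers combined with likelihood methods, as alternatives. We determine how much any such change can gain.

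**Contributions.** We obtain the minimax rate in $n$ over all quantizers that act identically on every sample with hidden randomness, when the dimension and the alphabet sizes are fixed.

- At the bit budget of [7], the rate is $\log(n)/n$.
- With at least five symbols per predictor, each additional response symbol adds one iteration of the logarithm. Three symbols give $\log\log(n)/n$, and two bits give $\log\log\log(n)/n$.
- The lower bound holds for every finite predictor alphabet. It persists for bounded isotropic predictors and noise of known variance.

The lower bound is the main result. With one predictor and three symbols per variable, the rate $1/n$ is attainable if *either* the design *or* the noise is known to be standard Gaussian (Proposition 2). A proof must therefore exploit both unknown distributions, and it cannot assume that the response is encoded without bias. We prove that every estimating equation valid at a suitably generic model has an algebraic form that forces it to grow with the response. We then bound the variance needed to realize this growth with $m$ symbols.

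*Related Work.* The lower bounds in [4, 7] concern the particular dithering schemes of those papers. Abdalla and Chen [1] discuss the necessity of a large dithering range in mean estimation. The quantizers in [3] use an unbounded grid; our bound covers them once the number of levels is fixed. Identical quantizers for location estimation with known noise are studied in [8]. Order-optimal one-bit mean estimation is possible with quantizers that vary across samples [9, 12], a resource that our model excludes. By [16], the full Fisher information matrix is singular if there are too many parameters for the alphabet. This does not decide whether a particular parameter, such as the slope, can be estimated.

Our upper bound uses repeated dithering as in [5], and levels that grow like a tower of exponentials, an idea of Mayekar and Tyagi [11]. The lower bound draws on efficient scores [15, Ch. 25], Robinson's field of asymptotic numbers [10], maximal rank arguments in the spirit of [6], and Turán's power sum method [14]. Exponential polynomials appear in it much as they do in Levi-Civita functional equations [13].

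**Notation.** We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm and $C,c$ for positive constants that may change from line to line.

| Symbol | Meaning |
|---|---|
| $n,\ d$ | sample size, dimension |
| $k,\ m$ | alphabet sizes for a predictor and for the response |
| $\kappa_n$ | $\log^{(m-1)}n$, where $\log^{(1)}=\log$ |
| $\gamma,\ \varphi$ | the law $N(0,1/2)$ and its density |
| $\partial$ | differentiation in one variable |

An *exponential polynomial of order at most $N$* is a solution of $\prod_{i=1}^N(\partial-\lambda_i)H=0$ for some exponents $\lambda_i\in\mathbb C$.

## 2 Preliminaries

**Setup.** The unquantized data are $n$ independent copies of $(X,Y)$, where
$$Y=X^\top\beta_*+\sigma\epsilon,\qquad \|\beta_*\|_2\le1,\quad 0<\sigma\le1 .$$
Here $X\in\mathbb R^d$ and $\epsilon$ are independent and centered, $\mathbf E\epsilon^2=1$, and
$$\|X\|_{\psi_2}\vee\|\epsilon\|_{\psi_2}\le K,\qquad \lambda_{\min}(\Sigma)\ge1/K,\quad \Sigma=\mathbf E XX^\top .$$
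We call this class of models $\mathcal P_d$. The bound $K$ is fixed and exceeds a sufficiently large absolute constant. Subscripts on $X$ denote coordinates.

### 2.1 Quantization

A *$(k,m)$-protocol* consists of Markov kernels $Q_1,\dots,Q_d$ from $\mathbb R$ to a set of $k$ symbols and a kernel $Q_Y$ from $\mathbb R$ to a set of $m$ symbols. The kernels may depend on $n,d,K$. They are applied to every sample, with independent randomization, and the estimator sees only their outputs. The protocol of [7] without sketching is a $(4,2)$-protocol. Deterministic quantizers are included. We study
$$\mathcal R_n(d,k,m)=\inf_{(k,m)\text{-protocols}}\ \inf_{\hat\beta}\ \sup_{\mathcal P_d}\ \mathbf E\|\hat\beta-\beta_*\|_2^2 .$$

### 2.2 Approach

Our protocol rests on two observations. Discarding samples with large predictors does not bias a regression, so the predictor range need not grow with $n$. Also, since the noise is independent of $X$, a shifted square of the response identifies $\beta_*$. A square has only one tail for the quantizer to cover.

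The constants $C_R,C_L,\vartheta$ below depend only on $K$ and are chosen in Appendix A.

*Predictors.* Let $r=2$ if $m=2$ and $r=3$ otherwise, and let $R=C_R\sqrt{\log(2d)}$. An entry $x$ with $|x|>R$ is mapped to an overflow symbol. Otherwise, draw $r$ independent $\{\pm R\}$-valued variables with mean $x$ and transmit the number of positive ones. This uses $r+2$ symbols.

For $0\le j\le r$, let $\chi_j$ be the average of all products of $j$ distinct draws, with $\chi_j=0$ on overflow. It is a function of the transmitted symbol. For a monomial $x^\alpha$ of degree at most $r$, let $[x^\alpha]$ be the product over coordinates $i$ of the corresponding $\chi_{\alpha_i}$. Extend $[\cdot]$ linearly to polynomials $p$. Then
$$\mathbf E\big([p]\mid X,Y\big)=w\,p(X),\qquad w=\mathbf 1\{\|X\|_\infty\le R\}.\tag{1}$$

*Response.* If $m=2$, put $\vartheta=0$ and $h(y)=y$, and use the levels $\pm C_L\sqrt{\log n}$. If $m\ge3$, take a small $\vartheta>0$, put $h(y)=\vartheta\{y+1/(2\vartheta)\}^2$, and use the levels
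$$L_0=0,\qquad L_j=C_L\log^{(m-j)}n,\quad 1\le j\le m-1 .$$
Clip $h(Y)$ to the range of the levels and round it randomly, without bias, to an adjacent level. Call the result $\tilde Y$.

*Estimator.* Let $p_\beta(x)=x^\top\beta+\vartheta(x^\top\beta)^2$, and let $\mathbb E_n$ denote the sample average. For $1\le j\le d$, set
$$\hat\Psi_j(\beta)=\mathbb E_n[1]\cdot\mathbb E_n\big([x_jp_\beta]-[x_j]\tilde Y\big)-\mathbb E_n[x_j]\cdot\mathbb E_n\big([p_\beta]-[1]\tilde Y\big).$$
The estimator $\hat\beta$ minimizes $\|\hat\Psi(\beta)\|_2$ over the unit ball.

## 3 Main results

We first bound the error of this estimator. We then show that its dependence on $n$ is optimal and examine the role of the assumptions.

### 3.1 Upper bound

**Theorem 1.** *The protocol of §2.2 uses four symbols per predictor if $m=2$ and five if $m\ge3$. If $n$ is large enough that $\kappa_n\ge1$, then*
$$\sup_{\mathcal P_d}\mathbf E\|\hat\beta-\beta_*\|_2^2\le\frac{C\,d\log(2d)\,\log^{(m-1)}n+C'}{n},$$
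*where $C$ depends only on $K$, and $C'$ only on $K,d,m$.*

### 3.2 Lower bound

**Theorem 2.** *For all $k,m\ge2$ there is $c(k,m)>0$ such that, for every $d$ and all $n\ge n_0(d,k,m)$,*
$$\mathcal R_n(d,k,m)\ge c(k,m)\,\frac{d\,\log^{(m-1)}n}{n}.$$
*The bound remains valid on the subclass in which $\sigma=1$, $\Sigma=I_d$, $\|X\|_\infty\le3$, and the density of $\epsilon$ lies between $1/2$ and $3/2$ times the standard Gaussian density.*

Consequently, for fixed $d$, $m\ge2$ and $k\ge5$ (or $k\ge4$ if $m=2$),
$$\mathcal R_n(d,k,m)\asymp\frac{\log^{(m-1)}n}{n}.$$
The proof of Theorem 2 uses compactness and does not give explicit values of $c(k,m)$ or $n_0$.

The key statement is one-dimensional. Call a law $\nu=(1+\omega)\gamma$ *admissible* if $|\omega|\le1/2$ and $\int s^j\omega(s)\,d\gamma(s)=0$ for $j=0,1,2$. Let $Z\sim\gamma$ and $\zeta\sim\nu$ be independent. Then $\epsilon=Z+\zeta$ has mean zero, variance one, and a density as in Theorem 2.

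**Proposition 1.** *Fix $k,m\ge2$. There are $C$ and $n_0$ such that the following holds for all $n\ge n_0$ and all quantizers $Q_1,Q_Y$ with $k$ and $m$ symbols. There exist $b\in[0,1/2]$, an admissible $\nu$, a finitely supported $X\in[-3,3]$ with mean zero and variance one, and functions $u_0,u_1$, such that for $i=0,1$,*
$$\|u_i\|_\infty\le n^{1/4},\qquad \mathbf E[u_i(X)X^j]=0\quad(j=0,1,2),$$
$$\mathbf E\psi_i^2\le C/\kappa_n,\qquad \psi_i:=\mathbf E[2ZX^i+u_i(X)\mid O].$$
*Here $O=(Q_1(X),Q_Y(bX+Z+\zeta))$, and $X,Z,\zeta$ are independent.*

The variables $2Z$ and $2ZX$ are scores for an intercept and for the slope. The proposition says that a change in the design conceals most of the effect of either parameter on the quantized data.

To prove it, we show in Lemma 1 that the mean of a nearly unbiased estimating function, after the response is shifted by $t$, is nearly $tH(t)$ for an exponential polynomial $H$ of bounded order. Lemma 2 shows that such a function must grow. Lemma 3 converts this growth into variance.

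### 3.3 Role of the assumptions

Neither joint quantization of the predictors nor a bounded supply of different quantizers restores the rate $1/n$.

**Corollary 1.** *Fix $d$, $S$ and $k,m\ge2$. Suppose each sample is processed by one of $S$ pairs of kernels, which may depend on $n$. Each pair maps $X\in\mathbb R^d$ to $k$ symbols and, separately, $Y$ to $m$ symbols. The choice of pair may depend on the sample index, public randomness and earlier outputs. Then, for large $n$, every estimator has maximal risk over $\mathcal P_d$ at least $c\log^{(m^S-1)}(n)/n$, where $c=c(d,k,m,S)>0$.*

Knowing one of the two distributions, on the other hand, can remove the loss.

**Proposition 2.** *Let $d=1$. On each of the subclasses $\{\sigma\epsilon\sim N(0,1)\}$ and $\{X\sim N(0,1)\}$ of $\mathcal P_1$, a $(3,3)$-protocol that does not depend on $n$ attains maximal risk $O(1/n)$.*

## 4 Conclusion

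At the bit budget of [7], exactly one of the two logarithmic factors can be removed by redesigning the common quantizers. Larger alphabets reduce the other factor quickly, but no fixed alphabet removes it over $\mathcal P_d$, with or without dither.

Our bounds differ by a factor $\log(2d)$ in their dependence on the dimension. We have not determined the rates for the smallest predictor alphabets or for alphabets that grow with $n$. Protocols that mix samples before quantization, such as sketching, lie outside our model.

## References

[1] P. Abdalla and J. Chen. Robust mean estimation under quantization. arXiv:2601.07074, 2026.

[2] P. Boufounos. Universal rate-efficient scalar quantization. *IEEE Trans. Inform. Theory*, 58, 2012.

[3] J. Chen, M. Ng, and D. Wang. Quantizing heavy-tailed data in statistical estimation: (near) minimax rates, covariate quantization, and uniform recovery. *IEEE Trans. Inform. Theory*, 70, 2024.

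[4] J. Chen, C.-L. Wang, M. Ng, and D. Wang. High dimensional statistical estimation under uniformly dithered one-bit quantization. *IEEE Trans. Inform. Theory*, 69, 2023.

[5] S. Dirksen, J. Maly, and H. Rauhut. Covariance estimation under one-bit quantization. *Ann. Statist.*, 50, 2022.

[6] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 37, 1962.

[7] D. Hill and M. Slawski. Linear regression from 1-bit quantized data. arXiv:2603.28989, 2026.

[8] S. Kar, H. Chen, and P. Varshney. Optimal identical binary quantizer design for distributed estimation. arXiv:1205.6907, 2012.

[9] I. Lau and J. Scarlett. Non-adaptive 1-bit mean estimation: minimax rates and the sample-interval tradeoff. arXiv:2609.08564, 2026.

[10] A. Lightstone and A. Robinson. *Nonarchimedean Fields and Asymptotic Expansions*. North-Holland, 1975.

[11] P. Mayekar and H. Tyagi. RATQ: a universal fixed-length quantizer for stochastic optimization. arXiv:1908.08200, 2019.

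[12] Y. Miao. Universal refinement without interaction: order-optimal 1-bit mean estimation. arXiv:2607.24358, 2026.

[13] L. Székelyhidi. *Convolution Type Functional Equations on Topological Abelian Groups*. World Scientific, 1991.

[14] P. Turán. *On a New Method of Analysis and Its Applications*. Wiley, 1984.

[15] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[16] J. Zhang, R. Blum, L. Kaplan, and X. Lu. A fundamental limitation on maximum parameter dimension for accurate estimation with quantized data. arXiv:1605.07679, 2016.

# Appendix

## A Proof of Theorem 1

*Step I: The population equation.* We have $\mathbf P(w=0)\le2de^{-R^2/K^2}$. By Cauchy–Schwarz and the sub-Gaussian moment bounds, we can therefore fix $C_R$ so that
$$\mathbf P(w=1)\ge\tfrac12,\qquad \operatorname{Var}(X^\top\delta\mid w=1)\ge\|\delta\|_2^2/(2K)\quad\text{for all }\delta .$$
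Define
$$\Psi(\beta)=\mathbf Ew\cdot\mathbf E[wX\{p_\beta(X)-h(Y)\}]-\mathbf E[wX]\cdot\mathbf E[w\{p_\beta(X)-h(Y)\}].$$
Since the noise is independent of $X$, the difference $\mathbf E[h(Y)\mid X]-p_{\beta_*}(X)$ is constant. With $\delta=\beta-\beta_*$, it follows that
$$\Psi(\beta)=\mathbf P(w=1)^2\operatorname{Cov}\big(X,\ X^\top\delta\,\{1+\vartheta X^\top(\beta+\beta_*)\}\mid w=1\big).$$
On the unit ball, the term containing $\vartheta$ contributes at most $C\vartheta\|\delta\|_2^2$ to $|\delta^\top\Psi(\beta)|$. For small enough $\vartheta$ we thus have $\|\Psi(\beta)\|_2\ge\|\delta\|_2/(16K)$. As $\Psi(\beta_*)=0$, the definition of $\hat\beta$ gives
$$\|\hat\beta-\beta_*\|_2\le32K\sup_{\|\beta\|_2\le1}\|\hat\Psi(\beta)-\Psi(\beta)\|_2.\tag{2}$$

*Step II: The response.* If $m=2$, then $\mathbf E\tilde Y^2=C_L^2\kappa_n$. For large $C_L$, the expected absolute clipping error is at most $C/n$.

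If $m\ge3$, then $h(Y)$ is nonnegative and sub-exponential. Choose $C_L$ so that $\mathbf P(h(Y)>t)\le2e^{-2t/C_L}$. The expected clipping error is again at most $C/n$. Since $e^{L_j/C_L}=L_{j+1}/C_L$ for $1\le j\le m-2$,
$$\mathbf E\tilde Y^2\le L_1\mathbf Eh(Y)+\sum_{j=1}^{m-2}L_{j+1}^2\,\mathbf P(h(Y)>L_j)\le C\kappa_n+2mC_L^2 .$$

*Step III: Sampling error.* Apply (1) and the identity
$$\mathbb E_nU\,\mathbb E_nV-\mathbf EU\,\mathbf EV=\mathbb E_nU\,(\mathbb E_nV-\mathbf EV)+(\mathbb E_nU-\mathbf EU)\,\mathbf EV .$$
The terms of $\hat\Psi$ without $\tilde Y$ are polynomials in $\beta$. Their coefficients are products of averages of variables bounded independently of $n$. These terms contribute at most $C'/n$ to the mean square of the supremum in (2).

The terms with $\tilde Y$ do not depend on $\beta$. Since $|[1]|\le1$ and $|[x_j]|\le R$, each coordinate contributes at most $CR^2(\mathbf E\tilde Y^2+1)/n$, including the clipping bias. Summing over the $d$ coordinates proves the theorem. ∎

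## B Proofs of Theorem 2 and Corollary 1

Given a protocol, apply Proposition 1 to $Q_1,Q_Y$, and let $C$ be its constant. Under the base law $\mathbf P_0$, let $X_1$ have the resulting distribution, let $X_2,\dots,X_d$ be independent random signs, and let $Y=bX_1+Z+\zeta$. We give the estimator the more informative observation $O^+=(O,X_2,\dots,X_d)$.

Put $\delta^2=\kappa_n/(16Cn)$. For $\theta\in\{\pm\delta\}^d$, let $\mathbf P_\theta$ have coefficient $be_1+\theta$, the same noise, and design density $1+U_\theta$ relative to $\mathbf P_0$, where
$$U_\theta=\theta_1u_1(X_1)+\sum_{j\ge2}\theta_jX_ju_0(X_1).$$
We have $|U_\theta|\le d\delta n^{1/4}\to0$. Moreover, $U_\theta$ is orthogonal to all polynomials of degree at most two, so the design stays centered and isotropic. Its sub-Gaussian norm is bounded by an absolute constant. Hence, for large $n$, every $\mathbf P_\theta$ belongs to the stated subclass.

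With $Z=Y-bX_1-\zeta$, the likelihood ratio of $(X,\zeta,Y)$ is
$$(1+U_\theta)\exp\{2Z\theta^\top X-(\theta^\top X)^2\}=1+U_\theta+2Z\theta^\top X+\rho_\theta ,$$
where $\mathbf E_0\rho_\theta^2=O(\delta^4n^{1/2})=o(1/n)$ uniformly over protocols. The likelihood ratio of $O^+$ is the conditional expectation of this expression. Its linear part is
$$\theta_1\psi_1+\sum_{j\ge2}\theta_jX_j\psi_0 ,$$
a sum of orthogonal terms. Hence, for the laws of $O^+$ and large $n$,
$$\mathrm{KL}(\mathbf P_\theta\|\mathbf P_0)\le\chi^2(\mathbf P_\theta\|\mathbf P_0)\le2Cd\delta^2/\kappa_n+o(1/n)\le d/(4n).$$

Let $\theta$ be uniform, and let $D$ denote the $n$ observations. The mutual informations satisfy $\sum_jI(\theta_j;D)\le I(\theta;D)\le d/4$. Pinsker's inequality gives $\mathbf E(\mathbf E[\theta_j\mid D])^2\le2\delta^2I(\theta_j;D)$. The Bayes risk is therefore at least $d\delta^2/2$, which proves Theorem 2.

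For the corollary, let $Q_Y$ list the outputs of all $S$ response kernels. Let $Q_1(x_1)$ list the outputs of all $S$ predictor kernels at all points $(x_1,z)$ with $z\in\{\pm1\}^{d-1}$. These quantizers have $m^S$ and $k^{S2^{d-1}}$ symbols, respectively. Under every $\mathbf P_\theta$, the given scheme can be simulated from the observations $O^+$, so the bound above applies. ∎

## C Proof of Proposition 1

Suppose the proposition fails. Then there are $n_1<n_2<\cdots$ and quantizers for which it fails at $n=n_j$ with $C=j$. Fix a nonprincipal ultrafilter on $\{n_j\}$. We say that a property holds for *almost all* $n$ if it holds on a member of the ultrafilter. It suffices to establish the conclusion for almost all $n$ with a single finite constant.

From now on, objects are sequences indexed by $n$. Constants may depend on these sequences but not on $n$.

### C.1 Computing modulo polynomially small errors

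A complex sequence $a$ is *moderate* if, for every $c>0$, $|a_n|\le n^c$ for almost all $n$. It is *negligible* if, for some $c>0$, $|a_n|\le n^{-c}$ for almost all $n$.

A moderate sequence that is not negligible has a moderate reciprocal. Moderate sequences modulo negligible ones therefore form a field $\mathbb F\supset\mathbb C$. This field is algebraically closed, because a monic polynomial with moderate coefficients has moderate roots.

For sequences of functions, write $f\approx\tilde f$ if, for some $c>0$,
$$\sup_{|t|\le c\sqrt{\log n}}|f(t)-\tilde f(t)|\le n^{-c}\quad\text{for almost all }n.$$
A sequence of smooth functions $f:\mathbb R\to\mathbb C$ is *tame* if $\|\partial^jf\|_\infty$ is moderate for every $j\ge0$. We use three facts about tame $f$.

**(F1)** If $f\approx0$, then $f'\approx0$. On any interval of length at least $1/2$, Taylor's formula gives the sup-norm bound
$$\|f'\|\le2\|f\|/s+s\|f''\|,\qquad 0<s\le1/4.\tag{3}$$
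Take $s=n^{-c/2}$.

**(F2)** If $f\approx0$ and $\nu$ is a sequence of admissible laws, then $\int f(\cdot+s)\,d\nu(s)\approx0$. This follows from $\nu(|s|>T)\le2e^{-T^2}$ with $T=(c/2)\sqrt{\log n}$.

**(F3)** If $\int|f|^2\varphi^2\,dt$ is negligible, then $f\approx0$. Otherwise, for every $c>0$ and almost all $n$, we have $\|f'\|_\infty\le n^c$ and $|f|>n^{-c}$ at some point with $|t|\le c\sqrt{\log n}$. Then $|f|\ge n^{-c}/2$ on a subinterval of this range of length $n^{-2c}/2$. The integral is at least $n^{-4c-2c^2}/(8\pi)$, a contradiction for small $c$.

By (F1), tame sequences modulo $\approx$ form a module over $\mathbb F[\partial]$.

### C.2 The form of an estimating equation

Let $g(x)\in\mathbb R^k$ and $q(y)\in\mathbb R^m$ be the vectors of output probabilities of $Q_1$ and $Q_Y$. Put
$$v(x)=(g(x),x,x^2),\qquad F(t)=\mathbf Eq(t+Z),\qquad P_\nu(t)=\int F(t+s)\,d\nu(s).$$
The components of $F$ are tame. The vector $P_\nu(t)$ is the law of the response symbol when the regression function equals $t$.

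**Lemma 1.** *There exist a finite set $\mathcal X\subset[-3,3]$ independent of $n$, a subset $\mathcal X_0$ consisting of one point from each of $(-3,-2)$, $(-\frac12,0)$, $(0,\frac12)$, $(2,3)$, and sequences $b\in[0,1/2]$ and admissible $\nu$, with the following property.*

*Let $\Gamma$ be a real $(k+2)\times m$ matrix with moderate entries such that $v(x)^\top\Gamma P_\nu(bx)$ is negligible for all $x\in\mathcal X$. Then, for every $x_0\in\mathcal X_0$,*
$$G(t):=v(x_0)^\top\Gamma P_\nu(bx_0+t)\approx tH(t),$$
*where $H$ is a real exponential polynomial whose order is bounded in $n$. Moreover, $G'(0)-H(0)$ is negligible.*

*Proof. Step I: Decomposing the response quantizer.* Let $M$ be the $\mathbb F[\partial]$-module generated by the components of $F$. The structure theorem for finitely generated modules over a principal ideal domain gives
$$M=M_{\rm tor}\oplus\bigoplus_{i=1}^\rho\mathbb F[\partial]f_i,\qquad M_{\rm tor}=\bigoplus_{\lambda\in\Lambda}M_\lambda .$$
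Here the $f_i$ are free generators, $\Lambda\subset\mathbb F$ is finite, each $M_\lambda\ne0$, and $(\partial-\lambda)^NM_\lambda=0$ for a fixed $N$. Write accordingly
$$F=\sum_{\lambda\in\Lambda}F_\lambda+\sum_ip_i(\partial)f_i,\tag{4}$$
with $F_\lambda\in M_\lambda^m$ and vector polynomials $p_i\in\mathbb F[z]^m$ of degree less than some $J$. Fix representing sequences for all these objects.

For each $\lambda\in\Lambda$,
$$|\operatorname{Re}\lambda|\le\sqrt{\log n}\quad\text{for almost all }n.\tag{5}$$
To see this, take a tame $f\not\approx0$ with $e:=f'-\lambda f\approx0$. If $\operatorname{Re}\lambda>\sqrt{\log n}$ for almost all $n$, use the identity
$$f(t)=e^{-\lambda T}f(t+T)-\int_0^Te^{-\lambda s}e(t+s)\,ds$$
with $T$ a small multiple of $\sqrt{\log n}$. It gives $f\approx0$, a contradiction. Negative real parts are handled by replacing $T$ with $-T$.

*Step II: Choosing the model.* Pick distinct elements $\xi_{ij}\in\mathbb F\setminus\Lambda$ for $i\le\rho$ and $j\le J$. Let $\Lambda^+=\Lambda\cup\{\xi_{ij}\}$.

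Let $\mathcal X$ consist of $(k+2)m+1$ distinct real points from each of the four intervals, chosen so that
$$\text{the sums }\sum_{x\in\mathcal X}\alpha(x)\,x,\quad \alpha:\mathcal X\to\Lambda^+,\quad\text{are distinct in }\mathbb F.\tag{6}$$
This is possible because a nonzero polynomial over $\mathbb F$ cannot vanish on a product of real intervals. Property (6) passes to subsets of $\mathcal X$.

Choose the sequences $(b,\nu)$ to maximize the rank over $\mathbb F$ of
$$\{v(x)\otimes P_\nu(bx):x\in\mathcal X\}\subset\mathbb F^{(k+2)m}.$$
Let $\mathcal B\subset\mathcal X$ index a basis of the span. Each of the four intervals contains a point of $\mathcal X\setminus\mathcal B$, and we let $\mathcal X_0$ consist of four such points.

Fix $x_0\in\mathcal X_0$ and put $\mathcal I=\mathcal B\cup\{x_0\}$. Define the multilinear map
$$\Omega\big((y_x)_{x\in\mathcal I}\big)=\bigwedge_{x\in\mathcal I}\big(v(x)\otimes y_x\big),\qquad y_x\in\mathbb F^m .$$

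*Step III: A formal identity.* By maximality of the rank, $\Omega((P_{\nu'}(b'x))_x)$ is negligible for all sequences $b'\in[0,1/2]$ and admissible $\nu'$. For given $\nu'$, we may choose $b'$ to maximize its norm for each $n$. Its supremum over $b'\in[0,1/2]$ is therefore negligible. By repeated use of (3), so is each of its derivatives at $b'=0$.

By (F2), every admissible sequence $\nu'$ defines an $\mathbb F$-linear functional $\ell_{\nu'}(f)=\int f\,d\nu'$ on $M$. Let $\mathcal L$ be the set of these functionals. For any linear functional $\ell$ on $M$, define the formal series
$$\Phi_\ell(z)=\sum_{j\ge0}\ell(\partial^jF)\,z^j/j!.$$
The vanishing of the derivatives says that, for every $\ell\in\mathcal L$,
$$\Omega\big((\Phi_\ell(xz))_{x\in\mathcal I}\big)=0\quad\text{as a formal power series over }\mathbb F.\tag{7}$$

*Step IV: Extending the identity.* We claim that (7) holds for every linear functional $\ell$ that agrees with $\ell_\nu$ on $M_{\rm tor}$.

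First suppose that all members of $\mathcal L$ agree on some $f\in M$. The function $\omega_0=(\varphi^2\operatorname{Re}f''')'''/\varphi$ has moderate sup-norm. It is orthogonal to $1,s,s^2$ in $L^2(\gamma)$, by integration by parts. Hence $\omega=\omega_0/(2+2\|\omega_0\|_\infty)$ defines an admissible law. Comparing this law with $\gamma$ shows that
$$\operatorname{Re}\int f\omega_0\,d\gamma=-\int\varphi^2(\operatorname{Re}f''')^2\,dt$$
is negligible. The same argument applies to the imaginary part. By (F3), $\partial^3f=0$ in $M$, so $f\in M_{\rm tor}$.

Each coefficient in (7) is a polynomial in the restriction of $\ell$ to a finite-dimensional subspace $E\subset M$. Since $\mathcal L$ is closed under real convex combinations, this polynomial vanishes on the whole $\mathbb F$-affine hull of $\mathcal L|_E$. By the preceding paragraph, the common kernel in $E$ of the differences of members of $\mathcal L$ lies in $M_{\rm tor}$. These differences therefore span a space containing every functional on $E$ that vanishes on $E\cap M_{\rm tor}$. This proves the claim.

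*Step V: Separating the exponents.* Apply (7) to the functional $\ell$ that equals $\ell_\nu$ on $M_{\rm tor}$ and satisfies $\ell(p(\partial)f_i)=\sum_jp(\xi_{ij})$ for every polynomial $p$. For this functional,
$$\Phi_\ell(z)=\sum_{\alpha\in\Lambda^+}e^{\alpha z}\Pi_\alpha(z),$$
where
$$\Pi_\lambda(z)=\sum_{j<N}\ell_\nu\big((\partial-\lambda)^jF_\lambda\big)\frac{z^j}{j!}\quad(\lambda\in\Lambda),\qquad \Pi_{\xi_{ij}}(z)\equiv p_i(\xi_{ij}).$$
Expanding (7) by multilinearity gives
$$\sum_{\alpha:\mathcal I\to\Lambda^+}\exp\Big(z\sum_{x\in\mathcal I}\alpha(x)x\Big)\ \Omega\big((\Pi_{\alpha(x)}(xz))_x\big)=0 .$$
In characteristic zero, formal exponentials with distinct exponents are linearly independent over the polynomials. By (6), each polynomial $\Omega((\Pi_{\alpha(x)}(xz))_x)$ is therefore zero. Evaluating at $z=b$, we find that
$$\Omega\ \text{vanishes on}\ \prod_{x\in\mathcal I}S_x,\qquad S_x:=\operatorname{span}_{\mathbb F}\{\Pi_\alpha(bx):\alpha\in\Lambda^+\}.\tag{8}$$

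*Step VI: Returning to functions.* Let $\bar F_\lambda(t)=\int F_\lambda(t+s)\,d\nu(s)$. Taylor's formula for $e^{-\lambda t}\bar F_\lambda(t)$ gives
$$\bar F_\lambda(t)-e^{\lambda t}\Pi_\lambda(t)=\int_0^t\frac{(t-s)^{N-1}}{(N-1)!}\,e^{\lambda(t-s)}(\partial-\lambda)^N\bar F_\lambda(s)\,ds .$$
By (F2), $(\partial-\lambda)^N\bar F_\lambda\approx0$. By (5), the exponential factor has modulus at most $n^c$ when $|t|\le c\sqrt{\log n}$. Taking $c$ small shows that the right side is $\approx0$.

By Lagrange interpolation, the second sum in (4) is a combination of the vectors $p_i(\xi_{ij})$ with tame scalar functions as coefficients. Consequently,
$$P_\nu(t)\approx\sum_{\lambda\in\Lambda}e^{\lambda t}\Pi_\lambda(t)+\sum_{i,j}f_{ij}(t)\,\Pi_{\xi_{ij}}\tag{9}$$
for tame $f_{ij}$. At $t=bx$ the scalar coefficients are moderate, so $P_\nu(bx)\in S_x$.

In (8), insert $y_x=P_\nu(bx)$ for $x\in\mathcal B$. The corresponding tensors are linearly independent, so
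$$v(x_0)\otimes S_{x_0}\subset\operatorname{span}_{\mathbb F}\{v(x)\otimes P_\nu(bx):x\in\mathcal B\}.$$
By hypothesis, $\Gamma$ annihilates the right side. With $a=\Gamma^\top v(x_0)$, every $a^\top\Pi_\alpha(bx_0)$ is therefore negligible. Now (9) and (5) give $G(t)\approx tH(t)$ with
$$H(t)=\operatorname{Re}\sum_{\lambda\in\Lambda}e^{\lambda(bx_0+t)}\,\frac{a^\top\{\Pi_\lambda(bx_0+t)-\Pi_\lambda(bx_0)\}}{t}.$$
This is an exponential polynomial of order at most $2N|\Lambda|$. Finally, $G(t)-tH(t)$ has a moderate second derivative on $[0,1]$. By (3), $G'(0)-H(0)$ is negligible. ∎

### C.3 Construction of the scores

Take $\mathcal X,\mathcal X_0,b,\nu$ from Lemma 1. Give mass $1/\log n$ to every point of $\mathcal X\setminus\mathcal X_0$. The point $(0,1)$ is interior to the convex hull of $\{(x,x^2):x\in\mathcal X_0\}$. For large $n$ we can thus place the remaining mass on $\mathcal X_0$, with weights bounded away from zero, so that $\mathbf EX=0$ and $\mathbf EX^2=1$.

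Fix $i\in\{0,1\}$ and put $s=2ZX^i$. Among functions on $\mathcal X$ orthogonal to $1,X,X^2$, let $u$ minimize
$$\mathbf E\big(\mathbf E[s+u(X)\mid O]\big)^2+n^{-1/4}\,\mathbf Eu(X)^2 .$$
The minimum is at most $\mathbf Es^2=2$. Hence $\|u\|_\infty^2\le2n^{1/4}\log n$, which gives the required bound on $u$ for large $n$.

Write $\psi=\mathbf E[s+u(X)\mid O]$ and $\mathcal J=\mathbf E\psi^2\le2$. The first-order condition states that
$$\mathbf E[\psi\mid X=x]+n^{-1/4}u(x)=\pi(x),\qquad x\in\mathcal X,\tag{10}$$
for a polynomial $\pi$ of degree at most two. Its coefficients are moderate, since its values on the fixed set $\mathcal X$ are. The term $n^{-1/4}u(x)$ is negligible. Equation (10) also gives $\mathbf E[\psi u(X)]\le0$, and hence
$$\mathcal J\le\mathbf E[\psi s].\tag{11}$$

Obtain $\psi^\circ$ from $\psi$ by setting it to zero at those of the $km$ values of $O$ whose probability is negligible. Since $|\psi(o)|^2\le2/\mathbf P(O=o)$, the values of $\psi^\circ$ are moderate. By Hölder's inequality, $\mathbf E|\psi-\psi^\circ|$ and $\mathbf E|(\psi-\psi^\circ)s|$ are negligible.

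Because $\sum_jg_j=1$, there is a moderate real matrix $\Gamma$ with
$$(\Gamma^\top v(x))_l=\sum_jg_j(x)\psi^\circ(j,l)-\pi(x).$$
Then $v(x)^\top\Gamma P_\nu(bx)=\mathbf E[\psi^\circ\mid X=x]-\pi(x)$. This is negligible by (10), since every point has mass at least $1/\log n$. So Lemma 1 applies.

For $x_0\in\mathcal X_0$ and $a=\Gamma^\top v(x_0)$, Gaussian integration by parts and Jensen's inequality give
$$G'(0)=\mathbf E[2Z\psi^\circ\mid X=x_0],\qquad \sum_la_l^2P_{\nu,l}(bx_0)\le\mathbf E[\psi^2\mid X=x_0]+G(0)^2 .$$
Here $G(0)$ is negligible and $\mathbf E[\psi^2\mid X=x_0]\le C\mathcal J$. Either $H(0)$ is negligible or Lemma 3 of Appendix E applies. In both cases,
$$|\mathbf E[\psi^\circ s\mid X=x_0]|\le3|G'(0)|\le C\sqrt{\mathcal J/\kappa_n}+n^{-c}$$
for some $c>0$ and almost all $n$. By Cauchy–Schwarz, the event $X\notin\mathcal X_0$ contributes at most $C\sqrt{\mathcal J/\log n}$ to $\mathbf E[\psi^\circ s]$.

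Since $\kappa_n\le\log n$, (11) now yields $\mathcal J\le C\sqrt{\mathcal J/\kappa_n}+n^{-c}$. Thus $\mathcal J\le C/\kappa_n$ for almost all $n$ and for both values of $i$. This is the desired contradiction. ∎

## D Proof of Proposition 2

Three symbols can carry bounded unbiased estimates of any two bounded functions of a variable. Enclose their joint range in a triangle, and output a vertex with probability equal to the corresponding barycentric coordinate.

If $\sigma\epsilon\sim N(0,1)$, then
$$\mathbf E[e^{-Y^2/2}\mid X]=2^{-1/2}e^{-\beta_*^2X^2/4},\qquad \mathbf E[Ye^{-Y^2/2}\mid X]=\tfrac12\beta_*X\,\mathbf E[e^{-Y^2/2}\mid X].$$
With $f(x)=x/(1+x^2)$, this gives
$$\beta_*=\frac{2\,\mathbf E[f(X)\,Ye^{-Y^2/2}]}{\mathbf E[Xf(X)\,e^{-Y^2/2}]}.$$
The denominator is bounded below, because $\mathbf E[X^2;|X|\le C]\ge1/(2K)$ for some $C=C(K)$.

If $X\sim N(0,1)$, we use periodic quantizers (cf. [2]) and the identity
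$$e^{-1/2-\beta_*}=\frac{|\mathbf E[e^{iX}e^{iY}]|}{|\mathbf Ee^{iY}|}.$$
The denominator is at least $e^{-1/2}(1-\sigma^2/2)\ge e^{-1/2}/2$.

Each formula involves two bounded real functions of each variable. Replace the expectations by averages of the quantized estimates, solve for $\beta_*$, and clip to $[-1,1]$. The error is at most a constant times the error of the averages, whose mean square is $O(1/n)$. ∎

## E Additional technical lemmas

**Lemma 2.** *Let $H$ be a real exponential polynomial of order at most $N$. Suppose that $-A\le tH(t)\le B$ for $|t|\le T$, where $A,B>0$. Then $T^2H(0)^2\le C_NAB$, with $C_N$ depending only on $N$.*

*Proof.* All constants in this proof depend only on $N$. Replacing $H$ by $-H$ if necessary, assume $A\le B$. Write $\|H\|_\tau=\max_{|t|\le\tau}|H(t)|$.

The sequence $j\mapsto H(t+2j\tau)$ satisfies the recurrence with characteristic polynomial $\prod_i(z-e^{2\tau\lambda_i})$. Center this recurrence at its coefficient of largest modulus. This bounds $|H(t)|$ by $N\max_{1\le|j|\le N}|H(t+2j\tau)|$, so
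$$\|H\|_\tau\le N\max_{\tau\le|t|\le3N\tau}|H(t)|.\tag{12}$$

Let $\mathcal S$ be the set of reciprocals of the nonzero numbers among $|\operatorname{Re}\lambda_i|$ and $|\operatorname{Im}\lambda_i|$. Put $C_0=20N^2$ and $T_0=T/(3NC_0)$. We claim that if $0<\tau\le\tau'\le T_0$ and $(\tau,\tau')\cap\mathcal S=\emptyset$, then
$$\|H\|_\tau\le CA/\tau+C(\tau/\tau')\|H\|_{C_0\tau'}.\tag{13}$$

For any $s$, the operator $f\mapsto f-e^{-\lambda s}f(\cdot+s)$ removes one factor $\partial-\lambda$ from the equation satisfied by $f$. We apply such operators in two rounds, counting exponents with multiplicity.

First treat each exponent with $|\operatorname{Re}\lambda|<1/\tau\le|\operatorname{Im}\lambda|$, using $s=\pi/|\operatorname{Im}\lambda|$. Then $-e^{-\lambda s}\in(0,e^\pi]$. The result is
$$H_1(t)=H(t)+\sum_jw_jH(t+s_j),\qquad w_j\ge0,\quad\sum_jw_j\le C,\quad0<s_j\le4N\tau .$$
Next treat each exponent with $|\operatorname{Re}\lambda|\ge1/\tau$, using $s=\tau'\operatorname{sign}(\operatorname{Re}\lambda)$. Then $|e^{-\lambda s}|\le\tau/\tau'$. On $|t|\le15N^2\tau'$, the resulting function $H_2$ satisfies
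$$|H_2-H_1|\le C(\tau/\tau')\|H\|_{C_0\tau'},\qquad|H_2|\le C\|H\|_{C_0\tau'}.$$

The remaining exponents have modulus at most $2/\tau'$. Hence $\sup|H_2'|\le(C/\tau')\sup|H_2|$ on this interval. To see this, rescale to $\tau'=1$ and use compactness of the set of exponents and normalized initial conditions. It follows that, for $t_+,-t_-\in[5N\tau,15N^2\tau]$,
$$H_1(t_+)-H_1(t_-)\le C(\tau/\tau')\|H\|_{C_0\tau'}.$$
By hypothesis, $H\ge-A/\tau$ on $[\tau,T]$ and $H\le A/\tau$ on $[-T,-\tau]$. Since the $w_j$ are nonnegative,
$$|H(t_+)|+|H(t_-)|\le H_1(t_+)-H_1(t_-)+CA/\tau .$$
Applying (12) at scale $5N\tau$ proves (13).

Now start from $\tau_0=T_0\sqrt{A/B}$. While $\tau_j\le T_0$, let $\tau_j'$ be the smallest element of $\mathcal S\cup\{T_0\}$ that is at least $\tau_j$, and put $\tau_{j+1}=C_0\tau_j'$. After at most $2N+1$ steps we reach $\tau_j\in(T_0,C_0T_0]$. There, (12) gives $\|H\|_{\tau_j}/\tau_j\le CB/T^2$. Iterating (13) yields
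$$|H(0)|/\tau_0\le CA/\tau_0^2+CB/T^2,$$
which is the assertion. ∎

The last lemma uses the conventions of Appendix C.

**Lemma 3.** *Let $t_0$ be a real sequence, $\nu$ an admissible sequence, and $a\in\mathbb R^m$ moderate. Suppose that*
$$G(t):=a^\top P_\nu(t_0+t)\approx tH(t),$$
*where $H$ is a real exponential polynomial of bounded order and $H(0)$ is moderate but not negligible. Then, for some $C$ and almost all $n$,*
$$\kappa_nH(0)^2\le CV,\qquad V:=\sum_la_l^2P_{\nu,l}(t_0).$$

*Proof.* Dividing by $H(0)$, we may assume $H(0)=1$. For some $c>0$ and almost all $n$, we have $|G(t)-tH(t)|\le\varepsilon:=n^{-c}$ for $|t|\le T_*:=c\sqrt{\log n}$, and also $\varepsilon(1+\|a\|_\infty)\le1$.

Put $W=V\vee1$. Since $\kappa_n\to\infty$, it suffices to prove $W\ge\kappa_n/C$. Order the symbols so that $|a_1|\le\dots\le|a_m|$.

The noise density lies between $1/2$ and $3/2$ times the standard Gaussian density. Hölder's inequality for the Gaussian likelihood ratio therefore gives
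$$P_{\nu,l}(t_0+t)\le3e^{2t^2}P_{\nu,l}(t_0)^{3/4}.$$
Since $P_{\nu,l}(t_0)\le W/a_l^2$, for $j<m$ we obtain
$$\eta_j(T):=\max_{|t|\le T}\sum_{l>j}|a_l|P_{\nu,l}(t_0+t)\le3m\,e^{2T^2}W\,|a_{j+1}|^{-1/2}.\tag{14}$$
Set $\eta_m=0$. For $T\le T_*$, Lemma 2 has two consequences:
$$T\le C_1\{|a_j|+\eta_j(T)+1\}\quad\text{for every }j,\tag{15}$$
$$\eta_2(T)(1+|a_2|)\le1\quad\Longrightarrow\quad T^2\le C_2W.\tag{16}$$

The first follows from $|G|\le|a_j|+\eta_j(T)$ on $[-T,T]$.

For the second, replace $a_l$ by $a_1$ for all $l\ge3$. This changes $G$ into a function $G^*$ with $|G^*-G|\le2\eta_2(T)$ on $[-T,T]$. Put
$$A=G^*(0)-\min(a_1,a_2),\qquad B=\max(a_1,a_2)-G^*(0).$$
The modified output takes only the values $a_1$ and $a_2$. Its variance at $t=0$ is exactly $AB$, so $AB\le V$. Also $A+B\le2|a_2|$. With $\varepsilon'=4\eta_2(T)+2\varepsilon$, we have $-A-\varepsilon'\le tH(t)\le B+\varepsilon'$ on $[-T,T]$. Since $\varepsilon'(1+|a_2|)\le6$, we get $(A+\varepsilon')(B+\varepsilon')\le49W$, and Lemma 2 proves (16).

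If $m=2$, then (16) with $T=T_*$ completes the proof.

Let $m\ge3$. We may assume $W\le\kappa_n$, so that $\sqrt W=o(T_*)$. Put $s_j=|a_j|\vee\sqrt W$, and note that $s_1=\sqrt W$. If $4C_1s_j\le T_*$, then (15) gives $\eta_j(4C_1s_j)\ge2$. Together with (14), this shows
$$4C_1s_j\le T_*\quad\Longrightarrow\quad j<m\ \text{ and }\ s_{j+1}\le\exp(Cs_j^2).\tag{17}$$
In particular, $s_2\le e^{CW}$. At $T^2=2C_2W$, the premise of (16) must fail. Combining this with (14) and the bound on $s_2$ gives $s_3\le e^{CW}$.

On the other hand, (17) implies $s_m>T_*/(4C_1)$. Descending induction in (17) then gives $s_j^2\ge c\log^{(m-j+1)}n$ for $3\le j\le m$. At $j=3$ we obtain $e^{2CW}\ge c\log^{(m-2)}n$. Hence $W\ge\kappa_n/C$ for almost all $n$. ∎
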